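# Degree Sorting is a Near-Optimal Embedding of Networks: Lower Bounds for Clustering and Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks without vertex correspondence are usually compared by mapping each of them to a vector. For graphs sampled from Lipschitz graphons with increasing degrees, Sabanayagam et al. (2022) use a very simple map: sort the vertices by degree and form a histogram. We determine, up to one logarithm, how much any other map can improve on it. Let $\kappa$ be the ratio of the Lipschitz constant to the slope of the degree function. The sorted histogram distorts the label-free $L_2$-distance between graphons by at most $4\kappa$. We prove that every map into a Hilbert space, and hence every positive semi-definite graph kernel, has distortion $\Omega(\kappa/\log\kappa)$, however large the graphs are. In particular, bounded distortion is impossible if the degree assumption is dropped. The proof encodes a layered system of parity equations into a Lipschitz graphon at logarithmically many scales. The same construction gives thresholds, tight up to a factor $\log\kappa$, for kernel clustering of heterogeneous populations and for two-sample testing from short summaries.

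## 1 Introduction

Learning from a population of networks requires a way to compare graphs on different vertex sets. Aligning every pair of graphs is expensive. Most methods therefore represent each graph once, as a point of a Euclidean space. Graph kernels, neural embeddings and vectors of network statistics all work in this way.

Graphons give a model in which such representations can be judged. A graphon with a strictly increasing degree function has a canonical labelling (Bickel & Chen, 2009), which can be estimated by sorting the observed degrees (Chan & Airoldi, 2014). Sabanayagam et al. (2022) turn this estimator into a Euclidean graph distance, and prove that it yields consistent clustering and testing. They ask how far their assumptions are needed, and suggest that combining graphons with kernels may give better methods. Recent work replaces degrees by richer motif signatures (Sogan & Rebafka, 2026).

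Existing lower bounds do not say how much such refinements can gain. Minimax bounds for graphon estimation (Gao et al., 2015; Klopp et al., 2017) measure sampling error, which vanishes for large graphs. Dan (2026) shows that tree statistics miss certain degree-preserving alternatives, but cycle counts detect them. The closest results come from metric geometry. Quotients of the hypercube by codes embed poorly in Hilbert space (Khot & Naor, 2006), and the Euclidean distortion of weighted graphs modulo relabelling is unbounded (Blum-Smith et al., 2025). In those spaces relabelling is free. With increasing degrees every nontrivial relabelling has a cost, and an embedding of finite distortion exists. To our knowledge, no lower bound on the best such embedding was known.

**Contribution and organisation.** We show that degree sorting is optimal up to a logarithmic factor.

**1)** In Section 2, we prove that the best Euclidean distortion lies between $\Omega(\kappa/\log\kappa)$ and $4\kappa$, and that the sorted histogram attains the upper bound. Replacing the Euclidean norm by another norm gains little.

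**2)** In Section 3, we allow the graphons within a cluster to differ. Degree sorting succeeds when the ratio of separation to cluster diameter is at least $8\kappa$. When the ratio is $o(\kappa/\log\kappa)$, every kernel observed at fixed precision is asymptotically uninformative.

**3)** In Section 4, we obtain the same threshold for two-sample tests that use arbitrary short summaries of a graph.

Section 5 discusses limitations. Complete proofs are in the Appendix.

## 2 Distortion of Graph Distances

A graphon is a symmetric measurable function $w:[0,1]^2\to[0,1]$. A graph $G\sim w$ on $n$ vertices is obtained by drawing $U_1,\dots,U_n$ independently and uniformly from $[0,1]$, and joining each pair $i,j$ independently with probability $w(U_i,U_j)$.

**Assumption 1 (Lipschitz graphon).** The function $w$ is $L$-Lipschitz for the Euclidean metric on $[0,1]^2$.

**Assumption 2 (Degree slope).** The degree function $g(x)=\int_0^1w(x,y)\,dy$ satisfies $g(x)-g(x')\ge\lambda(x-x')$ whenever $x\ge x'$.

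We write $\mathcal W(L,\lambda)$ for this class and put $\kappa=L/\lambda$. Throughout, $0<\lambda\le1/4$ and $\kappa\ge3$.

**Remark on the assumptions.** These are Assumptions 1–3 of Sabanayagam et al. (2022), with $\lambda$ equal to their $\lambda_2$. Their upper bound on the slope of $g$ follows from Assumption 1.

**Label-free distance.** For a coupling $\pi$ of two uniform variables on $[0,1]$, define

$$
\operatorname{cost}_\pi(w_1,w_2)=\iint\big(w_1(x,y)-w_2(x',y')\big)^2\,d\pi(x,x')\,d\pi(y,y').
$$

The standard $L_2$-distance between unlabelled graphons is $\delta(w_1,w_2)=\inf_\pi\operatorname{cost}_\pi(w_1,w_2)^{1/2}$. It satisfies the triangle inequality (Lovász, 2012). Lipschitz graphons can be estimated consistently in $\delta$ (Klopp et al., 2017), so $\delta$ can be estimated by aligning two estimates. Our lower bounds therefore measure the price of representing each graph separately.

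**Graph embeddings.** Let $\Phi$ map graphs on $n$ vertices to a normed space $X$. We say that $\Phi$ has *distortion $D$ and additive error $\eta$* on a class $\mathcal W$ if, for all $w_1,w_2\in\mathcal W$ and independent $G_1\sim w_1$, $G_2\sim w_2$,

$$
\delta(w_1,w_2)-\eta\;\le\;\|\Phi(G_1)-\Phi(G_2)\|\;\le\;D\,\delta(w_1,w_2)+\eta \tag{1}
$$

with probability at least $2/3$. The map may depend on $n$ and $\mathcal W$, and need not be efficiently computable.

**The sorted histogram.** Sort the vertices of $G_i$ by degree, form $n_0$ consecutive groups of size $\lfloor n/n_0\rfloor$, and let $A_i$ be the matrix of block averages of the adjacency matrix. Put $d(G_1,G_2)=\|A_1-A_2\|_F/n_0$. Proposition 1 of Sabanayagam et al. (2022) states that if $w_1,w_2\in\mathcal W(L,\lambda)$, $n\to\infty$ and $n_0^2\log n/n\to0$, then with probability tending to one,

$$
\big|\,d(G_1,G_2)-\|w_1-w_2\|_{L_2}\big|=\mathcal O_{L,\lambda}(1/n_0). \tag{2}
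$$

We use (2) only for upper bounds.

**Notation.** The letters $c,C$, with or without subscripts, denote positive absolute constants. Those without subscripts may change from line to line. Limits in $n$ keep $L,\lambda$ and the number of graphs fixed, with $n_0\to\infty$ as in (2). For binary vectors, $|\cdot|$ is the Hamming weight and $\mathbf 1_e$ is a standard basis vector.

**Proposition 1 (Distortion of degree sorting).** *For all $w_1,w_2\in\mathcal W(L,\lambda)$,*

$$
\delta(w_1,w_2)\le\|w_1-w_2\|_{L_2}\le4\kappa\,\delta(w_1,w_2).
$$

*Hence, for large $n$, the sorted histogram has distortion $4\kappa$ and additive error $\mathcal O_{L,\lambda}(1/n_0)$.*

*Proof sketch.* A coupling of small cost nearly matches the degrees, so it moves points only a short distance. See Appendix A.1. □

All our lower bounds follow from one construction.

**Proposition 2 (Hard family).** *There are absolute constants $c_0,C_0>0$ and $0<\alpha\le1/20$ such that the following holds with $\phi=c_0L\kappa^{-3}$. There are a finite set $E$, an element $o\in E$, and graphons $w_b\in\mathcal W(L,\lambda)$ for $b\in\mathbb F_2^E$, all with the same degree function, such that:*

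*(a) $\delta(w_b,w_{b+\mathbf 1_o})\ge2\phi$ for every $b$.*

*(b) For every integer $T\ge0$, there is a random vector $z\in\mathbb F_2^E$ that always satisfies*

$$
\max_b\,\delta(w_b,w_{b+z})\le\epsilon_T:=C_0\,\phi\,\sqrt T\,\frac{\log\kappa}{\kappa},
$$

*and for which $|\mathbb E(-1)^{\langle\omega,z\rangle}|\le e^{-\alpha T}$ whenever $\omega\in\mathbb F_2^E$ has $\omega_o=1$.*

Thus flipping the bit $o$ moves the graphon far, while a very small random perturbation damps every Fourier character that depends on this bit.

*Proof sketch.* The vector $b$ is the right-hand side of a sparse system of parity equations. We encode it with a Lipschitz version of the gadgets of Cai et al. (1992), whose robust form is due to O'Donnell et al. (2014). The Fourier criterion follows Khot & Naor (2006).

The new ingredient is the use of many scales. Informally, a single-scale system with $M$ variables gives only the ratio $\min\{\sqrt M,\kappa/\sqrt M\}\le\sqrt\kappa$, because many variables must be relabelled at once. Our system has $\mathcal O(\log\kappa)$ levels. Level $j$ has $q^j$ variables and is drawn with amplitude proportional to $q^{j/2}$, for a constant $q$. Flipping $o$ violates a constant fraction of some level, and this costs the same at every level. In contrast, relabelling only $T$ variables per level and changing $T$ equations at the last level hides $o$. See Appendix A.2. □

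The scale $\phi=c_0L\kappa^{-3}$ is fixed for the rest of the paper.

**Theorem 1 (Degree sorting is near-optimal).** *Let $n$ be arbitrary, and let $\Phi$ have distortion $D$ and additive error $\eta\le\phi/15$ on $\mathcal W(L,\lambda)$. If $X$ is a Hilbert space of any dimension, then*

$$
D\ge\frac{c\,\kappa}{\log\kappa}.
$$

*If $X$ is any finite-dimensional normed space, then $D\ge c\kappa\big/\big(\log\kappa\,\sqrt{\log(2\dim X)}\big)$.*

*Proof sketch.* Consider the difference between the embeddings of $w_b$ and $w_{b+\mathbf 1_o}$. Averaging over $z$ at least halves its size, but changes it by only $\mathcal O(D\epsilon_T+\eta)$. See Appendix A.3. □

The second bound covers every representation by $n_0\times n_0$ matrices, compared in any norm, including the cut and operator norms. Letting the slope decrease gives the next result.

**Corollary 1 (Smoothness alone is not enough).** *If a Hilbert-valued map has distortion $D$ and additive error $0<\eta\le c$ on all $1$-Lipschitz graphons, then*

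$$
D\ge c\,\eta^{-1/3}/\log(1/\eta).
$$

*In particular, no sequence of such maps has bounded distortion and vanishing additive error.*

## 3 Graph Clustering

Distortion matters once the graphs in a cluster come from similar graphons that need not be identical. Consider independent graphs $G_i\sim w_i\in\mathcal W(L,\lambda)$ with labels $\ell_i\in\{0,1\}$, for $i=1,\dots,m$. For $D\ge2$, call the instance *$D$-separated* if

$$
\delta(w_i,w_j)\le\phi/D\ \text{ when }\ell_i=\ell_j,\qquad \delta(w_i,w_j)\ge\phi\ \text{ when }\ell_i\ne\ell_j .
$$

For large graphs, pairwise alignment recovers the clusters for every $D\ge2$. We put

$$
\Lambda=\Big(\frac{\kappa}{D\log\kappa}\Big)^2 .
$$

**Kernel clustering.** Let $k$ be a positive semi-definite kernel on graphs, normalised so that $k(G,G)=1$. A kernel method with precision $\tau>0$ observes only

$$
Y_{ij}=k(G_i,G_j)+\tau Z_{ij},\qquad i<j,
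$$

where the $Z_{ij}$ are independent standard Gaussians.

**Remark on the precision.** Some limit on precision is needed for a lower bound. Any symmetric table of comparisons between distinct graphs, multiplied by a small enough number and added to the identity, is a normalised kernel.

**Theorem 2 (Threshold for kernel clustering).**

*(i) Let $D\ge8\kappa$ and $k=\exp(-d/\phi)$. On every $D$-separated instance, joining the pairs with $Y_{ij}>1/2$ recovers the clusters with probability at least $1-m^2e^{-1/(200\tau^2)}-o(1)$.*

*(ii) For every $D\ge2$, there is a distribution on $D$-separated instances, with independent uniform labels, that has the following property. For every $n$, every normalised kernel and every $i\neq j$, any rule that uses $Y$ to decide whether $\ell_i=\ell_j$ errs with probability at least*

$$
\frac12-\exp\Big(\frac{m}{2\tau^2}-c\Lambda\Big).
$$

*Proof sketch.* Part (i) follows from Proposition 1. For (ii), the label of a graph is stored in the bit $o$. Applying Proposition 2 to tensor powers of the feature map shows that all moments of its kernel row are nearly independent of the label. See Appendix A.4. □

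The kernel in (i) is the similarity used by the SSDP algorithm of Sabanayagam et al. (2022). For fixed $m$ and sufficiently small fixed $\tau$, no other kernel reduces the required separation ratio by more than a factor $\mathcal O(\log\kappa)$, whatever algorithm is applied to it.

## 4 Graph Two-Sample Testing

The obstruction also applies to representations with no linear structure. Given independent $G_1\sim w_1$ and $G_2\sim w_2$ with $w_1,w_2\in\mathcal W(L,\lambda)$, consider the hypotheses

$$
H_0:\ \delta(w_1,w_2)\le\phi/D\qquad\text{and}\qquad H_a:\ \delta(w_1,w_2)\ge\phi .
$$

An *$s$-bit test* stores an arbitrary $s$-bit summary of $G_1$, and later decides using this summary and all of $G_2$. The two stages may share random numbers. Errors are taken in the worst case over each hypothesis.

**Theorem 3 (Threshold for testing from summaries).**

*(i) If $D\ge8\kappa$, there is an $s$-bit test, computed from the sorted histograms, whose Type-I and Type-II errors are at most $e^{-cs}+o(1)$.*

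*(ii) For every $D\ge2$ and every $n$, the two errors of any $s$-bit test sum to at least $1-2^{s/2+2}e^{-c\Lambda}$.*

*Proof sketch.* Part (i) hashes the histogram. Part (ii) is a discrepancy argument based on Proposition 2. See Appendix A.5. □

A constant number of bits therefore suffices at $D=8\kappa$. Below the threshold, errors of at most $1/3$ require $c\kappa^2/(D\log\kappa)^2-C$ bits.

## 5 Conclusion

On the class for which it was designed, the sorted histogram is within a factor $\mathcal O(\log\kappa)$ of the most faithful Euclidean representation. Substantially better worst-case guarantees require further assumptions or non-Euclidean comparisons, such as pairwise alignment. Our results are compatible with the consistency theorems of Sabanayagam et al. (2022), where each cluster is a single graphon and so $D=\infty$.

The bounds are worst-case and asymptotic in $\kappa$. The constants in the lower bounds are very small, and we have not optimised them. We do not know whether the factor $\log\kappa$ can be removed, or whether the exponent $1/3$ in Corollary 1 is sharp.

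## A Proofs of theoretical results

### A.1 Proposition 1

The identity coupling gives the first inequality. For the second, let $\pi$ be a coupling of cost $\epsilon^2$. Integrating over $(y,y')$ and using Jensen's inequality gives $\|g_1(x)-g_2(x')\|_{L_2(\pi)}\le\epsilon$. Both degree functions are increasing, so the rearrangement inequality gives $\|g_1-g_2\|_{L_2}\le\epsilon$. Hence

$$
\lambda\|x-x'\|_{L_2(\pi)}\le\|g_2(x)-g_2(x')\|_{L_2(\pi)}\le2\epsilon .
$$

By Assumption 1,

$$
\|w_1-w_2\|_{L_2}\le\epsilon+\|w_2(x',y')-w_2(x,y)\|_{L_2(\pi\otimes\pi)}\le(1+2\sqrt2\,\kappa)\epsilon\le4\kappa\epsilon .
$$

Taking the infimum over $\pi$ proves the second inequality. The statement about the histogram follows from (2). □

### A.2 Proposition 2

The proof has four steps.

1. We build a layered parity system (Lemmas 1 and 2).
2. We encode each right-hand side as a graphon.
3. We bound the distances between these graphons from above and below (Lemmas 3 and 4).
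4. We define the perturbation $z$.

Fix $q=256$, $\gamma=2^{-25}$, $r=128q+1$ and $\alpha=\gamma/r$. All matrices in this subsection are over $\mathbb F_2$.

**Lemma 1 (One level).** *Let $M\ge1$ be an integer and $N=qM$. There are a $(5N/128)\times N$ matrix $H$ and an $M\times N$ matrix $\Gamma$ such that:*

*(a) $H$ has $128$ ones per row and $5$ per column, and $\Gamma$ has at most $128q$ ones per row and at most $128$ per column.*

*(b) $|H\sigma|\ge|\sigma|$ whenever $|\sigma|\le\gamma N$.*

*(c) $|\Gamma^{\top}\omega+H^{\top}h|\ge N/10$ for every $h$ and every $\omega$ with $|\omega|\ge M/20$.*

**Proof of Lemma 1.** Part (b) is the usual expander-code argument (Sipser & Spielman, 1996). Take five independent uniform partitions of $[N]$ into blocks of size $128$. The rows of $H$ are the indicators of the blocks.

Fix $\sigma$ of weight $1\le k\le\gamma N$, and reveal the blocks containing its support in $5k$ steps. Call a step a collision if it lands in a block already met. Each step is a collision with conditional probability at most $128k/(N-k)\le256k/N$. If there are at most $2k$ collisions, then at least $k$ blocks are met exactly once, and $|H\sigma|\ge k$. So (b) fails with probability at most

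$$
\sum_{1\le k\le\gamma N}\Big(\frac{eN}{k}\Big)^k2^{5k}\Big(\frac{256k}{N}\Big)^{2k}\le\sum_{k\ge1}(2^{21}e\gamma)^k<1 .
$$

Fix an $H$ satisfying (b).

Next take independent uniform $q$-to-one maps $\nu_1,\dots,\nu_{128}:[N]\to[M]$ and independent fair bits $\zeta_{il}$. Let column $i$ of $\Gamma$ be $\sum_l\zeta_{il}\mathbf 1_{\nu_l(i)}$. Then (a) holds.

Fix $\omega$ with $|\omega|\ge M/20$, and call $i$ inactive if $\omega_{\nu_l(i)}=0$ for all $l$. Each $\nu_l$ samples without replacement from $q$ copies of $[M]$. A given set of $N/4$ indices is therefore entirely inactive with probability at most $(19/20)^{32N}\le4^{-N}$. Thus, except with probability $2^{-N}$, at least $3N/4$ indices are active.

Given the maps, the active coordinates of $\Gamma^\top\omega$ are independent fair bits. The binary entropy of $1/10$ is below $0.47$, so at most $2^{5N/128+0.47N}\le2^{0.51N}$ vectors lie within distance $N/10$ of the row space of $H$. A union bound over $\omega$ shows that (c) fails with probability at most $2^{N/256}(2^{-N}+2^{-0.24N})<1$. □

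**The layered system.** Fix $J\ge1$. For $1\le j\le J$, let $H_j,\Gamma_j$ be given by Lemma 1 with $N=q^j$. The variables are $V=V_0\sqcup\dots\sqcup V_J$, with $|V_j|=q^j$. For an assignment $\sigma=(\sigma_0,\dots,\sigma_J)\in\mathbb F_2^V$, let $B\sigma$ list the following linear forms.

| Name | Forms | Level |
|---|---|---|
| root $o$ | $\sigma_0$ | $0$ |
| links | coordinates of $\sigma_j+\Gamma_{j+1}\sigma_{j+1}$ | $j$, for $0\le j<J$ |
| pins | coordinates of $\sigma_J$ | $J$ |
| checks | coordinates of $H_j\sigma_j$ | $j$, for $1\le j\le J$ |

Let $E$ be the set of forms, $E_j$ the forms at level $j$, and $P$ the pins. Then $|E_j|\le2q^j$. A form $e\in E_j$ involves a nonempty set $V(e)$ of at most $r$ variables, all at level $j$ or $j+1$. Each variable occurs in at most $r$ forms.

The next lemma says that the root bit is protected against sparse errors and is also hidden from sparse observations, as in robust secret sharing. Its first part uses error reduction in the manner of Spielman (1996).

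**Lemma 2 (The root is protected and hidden).**

*(a) For every $\sigma$, there is a level $j$ at which $B\sigma+\mathbf 1_o$ has at least $\alpha q^j$ ones.*

*(b) If $\omega\in\mathbb F_2^E$ has $\omega_o=1$, then either $B^\top\omega$ has at least $\alpha q^j$ ones in some $V_j$, or $\omega$ has at least $\alpha q^J$ ones in $P$.*

**Proof of Lemma 2.** (a) Suppose not. The pins give $|\sigma_J|<\alpha q^J$. If $1\le j<J$ and $|\sigma_{j+1}|<\alpha q^{j+1}$, the links give

$$
|\sigma_j|<\alpha q^j+128\,\alpha q^{j+1}=\gamma q^j .
$$

Lemma 1(b) and the checks improve this to $|\sigma_j|\le|H_j\sigma_j|<\alpha q^j$. By induction $|\sigma_1|<\alpha q<1$, so $\sigma_1=0$. At level $0$ there are fewer than $\alpha<1$ ones. The link then gives $\sigma_0=0$ and the root gives $\sigma_0=1$, a contradiction.

(b) Let $\omega_j$ be the restriction of $\omega$ to the links of level $j$, or to the pins if $j=J$. Let $h_j$ be its restriction to the checks of level $j$. Then $B^\top\omega$ equals $\omega_o+\omega_0$ on $V_0$, and equals

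$$
\omega_j+\Gamma_j^\top\omega_{j-1}+H_j^\top h_j
$$

on $V_j$ for $j\ge1$. Suppose that each of these has fewer than $\alpha q^j$ ones. Then $\omega_0=1$. If $|\omega_{j-1}|\ge q^{j-1}/20$, Lemma 1(c) gives $|\omega_j|\ge q^j/10-\alpha q^j\ge q^j/20$. By induction, $|\omega_J|\ge q^J/20\ge\alpha q^J$. □

**Choice of scales.** Let $J$ be the least positive integer with $\bar\kappa:=Jq^{J/2}\ge\kappa$. Then $\kappa\le\bar\kappa\le32\kappa$ and $J\le C\log\kappa$. Put

$$
\mu_j=\frac1{6Jq^j},\qquad t_j=\frac{q^{(j-3J)/2}}{6J^2},\qquad\Delta=\frac{L}{36\,\bar\kappa^3}.
$$

Substitution gives, for $0\le j\le J$,

$$
L^2t_j^2\mu_j^2=\Delta^2q^{-j},\qquad \lambda^2t_j^2\mu_j=\frac{6J\Delta^2}{\kappa^2},\qquad\lambda^2\mu_j^3\ge6\Delta^2q^{-j}. \tag{3}
$$

The last inequality uses $\lambda\ge L/\bar\kappa$ and $J^3q^{2j}\le\bar\kappa^4$.

Call the elements of $V\sqcup E$ *nodes*. Give the nodes disjoint intervals $I_p\subset[0,1]$, of length $\mu_j$ at level $j$. They fit, since their total length is at most $3(J+1)/(6J)\le1$. Divide each interval of level $j$ into *cells* of length $t_j$. This is possible because $\mu_j/t_j=Jq^{3(J-j)/2}$ is an integer. Let $\theta(x)\in[0,1]$ be the relative position of $x$ in its cell.

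**Parity gadgets.** To each form $e$, attach a list $a^1,\dots,a^Q\in[-1,1]^{V(e)}$.

- If $|V(e)|\ge2$, list all sign vectors whose coordinates have product $1$.
- If $|V(e)|=1$, use the list $1,-\frac13,-\frac13,-\frac13$.

The list sums to zero, and changing the signs of an even number of coordinates permutes it.

Let $\psi(t)=1-|2t-1|$. Define $f_e^0:[0,1]\to[-1,1]^{V(e)}$ by $f_e^0(\theta)=a^i\psi(Q\theta-i+1)$ on the $i$-th of $Q$ equal pieces of $[0,1]$. Let $f_e^1$ be $f_e^0$ with its first coordinate negated.

For uniform $\theta$, an odd number of sign changes alters the law of $f_e^0(\theta)$. Indeed, it reverses the sign of the product of the coordinates if $|V(e)|\ge2$, and it changes the support if $|V(e)|=1$. Since $|V(e)|\le r$, only finitely many pairs of laws occur, and each pair is at positive Wasserstein distance. So there is an absolute $c_2>0$ such that

$$
\mathbb E\|f-\tilde f\|_2^2\ge c_2 \tag{4}
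$$

for every coupling $(f,\tilde f)$ of the laws of $f_e^0(\theta)$ and $f_e^1(\theta)$.

**The graphons.** Write $\chi(y)=\sin(2\pi\theta(y))$. For $e\in E_j$, $v\in V(e)$ and $(x,y)\in I_e\times I_v$, set

$$
u_b(x,y)=u_b(y,x)=c_1Lt_j\;f^{b_e}_{e,v}(\theta(x))\;\chi(y),
$$

where $f_{e,v}^{b_e}$ is coordinate $v$ of $f_e^{b_e}$. Set $u_b=0$ elsewhere, and define

$$
w_b(x,y)=\tfrac12+\lambda(x+y-1)+u_b(x,y).
$$

The function $u_b$ is continuous and vanishes on the boundary of each rectangle. Cells of $I_v$ have length at least $t_j$, so its two partial derivatives are bounded by $2Qc_1L$ and $2\pi c_1L$. Since $Q\le2^r$, a small absolute $c_1\le1$ makes $u_b$ Lipschitz with constant $L/2$. As $\sqrt2\lambda\le L/2$, the function $w_b$ is $L$-Lipschitz.

Also $|u_b|\le Lt_J\le L/\kappa^2\le1/4$, so $w_b$ takes values in $[0,1]$. Every row of $u_b$ has integral zero, so the degree function is $\frac12+\lambda(x-\frac12)$. Hence $w_b\in\mathcal W(L,\lambda)$.

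The zero row integrals and $\int(x-x')\,d\pi=0$ remove all cross terms from the cost. For every coupling $\pi$,

$$
\operatorname{cost}_\pi(w_b,w_{b'})=2\lambda^2\int(x-x')^2\,d\pi+\operatorname{cost}_\pi(u_b,u_{b'}). \tag{5}
$$

**Lemma 3 (Cheap changes).** *For all $b$, all $\sigma\in\mathbb F_2^V$ and all $\beta\in\mathbb F_2^E$ supported on $P$,*

$$
\delta(w_b,w_{b+B\sigma+\beta})\le\frac{C\Delta}{\kappa}\Big(\sqrt{J|\sigma|}+J\sqrt{|\beta|}\Big).
$$

**Proof of Lemma 3.** Let $b'=b+B\sigma$. We define a measure-preserving map $\varphi$ that keeps every point in its cell. If $\sigma_v=1$, reflect each cell of $I_v$, which negates $\chi$.

For a form $e$, multiply coordinate $v$ of the list defining $f_e^{b_e}$ by $(-1)^{\sigma_v}$, for each $v\in V(e)$. The result is a permutation of the list defining $f_e^{b'_e}$, since the two differ by an even number of sign changes. We can therefore permute the $Q$ pieces of each cell of $I_e$ so that

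$$
f_{e,v}^{b'_e}(\theta(\varphi(x)))=(-1)^{\sigma_v}f^{b_e}_{e,v}(\theta(x))\qquad\text{for all }v\in V(e).
$$

If $\sigma$ vanishes on $V(e)$, use the identity permutation. All remaining points are fixed.

The signs cancel, so $u_{b'}(\varphi(x),\varphi(y))=u_b(x,y)$ almost everywhere. At most $(r+1)|\sigma|$ intervals are affected. By (3), each adds at most $2\lambda^2t_j^2\mu_j=12J\Delta^2/\kappa^2$ to (5), whatever its level. This gives the first term.

To pass from $b'$ to $b'+\beta$, use the identity coupling. Each flipped pin changes the graphon by at most $2Lt_J$ on two squares of area $\mu_J^2$, and these squares are disjoint. By (3), the total cost is at most $8|\beta|\Delta^2q^{-J}\le8|\beta|J^2\Delta^2/\kappa^2$. The triangle inequality completes the proof. □

**Lemma 4 (Flipping the root is expensive).** *For all $b$, $\delta(w_b,w_{b+\mathbf 1_o})\ge c\Delta$.*

**Proof of Lemma 4.** Let $b'=b+\mathbf 1_o$ and fix any coupling $\pi$.

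*Rounding the coupling.* For a node $p$ of level $j$, let $\pi_p$ be the restriction of $\pi/\mu_j$ to $I_p\times I_p$, and write its mass as $1-\xi_p$. Both marginals of $\pi_p$ are dominated by the uniform law on $I_p$. If $\xi_p>0$, add the product of the two deficits divided by $\xi_p$. This gives a coupling $\bar\pi_p\ge\pi_p$ of two uniform variables on $I_p$.

For each variable $v$, put

$$
\rho_v=2\,\mathbb E_{\bar\pi_v}[\chi(y)\chi(y')]\in[-1,1],
$$

and set $\sigma_v=1$ exactly when $\rho_v<0$. By Lemma 2(a), there are a level $j$ and a set $S\subset E_j$ with $|S|\ge\alpha q^j$ such that $b_e+b'_e+(B\sigma)_e=1$ for all $e\in S$.

*Cost of a violated form.* Fix $e\in S$. Draw $(x,x')\sim\bar\pi_e$, and write $f=f_e^{b_e}(\theta(x))$ and $f'=f_e^{b'_e}(\theta(x'))$. The laws of $f$ and of $((-1)^{\sigma_v}f'_v)_v$ differ by an odd number of sign changes. By (4),

$$
\sum_{v\in V(e)}\mathbb E\big(f_v-(-1)^{\sigma_v}f'_v\big)^2\ge c_2 .
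$$

Draw $(y,y')\sim\bar\pi_v$ independently. We have $\mathbb E\chi^2=1/2$ and $\mathbb Ef_v^2=\mathbb Ef_v'^2$. Also $1-|\rho_v|t\ge(1-t)/2$ for $t\in[-1,1]$. Taking $t=(-1)^{\sigma_v}\mathbb E[f_vf_v']/\mathbb Ef_v^2$ gives

$$
\mathbb E\big(f_v\chi(y)-f'_v\chi(y')\big)^2=\mathbb Ef_v^2-\rho_v\,\mathbb E[f_vf'_v]\ge\tfrac14\,\mathbb E\big(f_v-(-1)^{\sigma_v}f'_v\big)^2 .
$$

The integrand on the left is at most $4$. Replacing $\bar\pi_e\otimes\bar\pi_v$ by $\pi_e\otimes\pi_v$ therefore loses at most $4(\xi_e+\xi_v)$.

Call a node *leaky* if $\xi_p>\xi:=c_2/(64r)$. Suppose that neither $e$ nor any variable in $V(e)$ is leaky. Then the integrals against $\pi_e\otimes\pi_v$ sum over $v$ to at least $c_2/4-8r\xi=c_2/8$. By (3), the region $\{x,x'\in I_e\}$ contributes at least

$$
(c_1Lt_j)^2\,\mu_j\cdot\frac{\mu_j}{q}\cdot\frac{c_2}{8}\ge c\Delta^2q^{-j}
$$

to $\operatorname{cost}_\pi(u_b,u_{b'})$. These regions are disjoint for distinct $e$. If at least half of the forms in $S$ are of this kind, then (5) is at least $c\Delta^2$.

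*Cost of leakage.* Otherwise at least $\alpha q^j/(2r)$ nodes of level $j$ or $j+1$ are leaky, since each node accounts for at most $r$ forms. Let $p$ be such a node, at level $i$. The event $\{x\in I_p,\ x'\notin I_p\}$ has $\pi$-mass at least $\xi\mu_i$. At most $\xi\mu_i/2$ of this mass has $x$ within $\xi\mu_i/4$ of an endpoint of $I_p$. Using (3),

$$
\lambda^2\int_{x\in I_p}(x-x')^2\,d\pi\ge\frac{\lambda^2\xi^3\mu_i^3}{32}\ge c\Delta^2q^{-j}.
$$

Summing over these nodes shows again that (5) is at least $c\Delta^2$. □

**Proof of Proposition 2.** The ratio of $\Delta$ to $L\kappa^{-3}$ lies between two absolute constants. Lemma 4 therefore gives (a) for a suitable $c_0$.

For (b), choose $T$ independent uniform variables from each $V_j$, and $T$ independent uniform pins. Keep each choice independently with probability $1/2$. Let $\sigma$ and $\beta$ be the sums over $\mathbb F_2$ of the basis vectors of the kept variables and pins, and put $z=B\sigma+\beta$.

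Since $|\sigma|\le2JT$ and $|\beta|\le T$, Lemma 3 gives $\delta(w_b,w_{b+z})\le C\Delta J\sqrt T/\kappa\le\epsilon_T$ for a suitable $C_0$. By independence,

$$
\mathbb E(-1)^{\langle\omega,z\rangle}=\Big(1-\frac{|\omega_P|}{q^J}\Big)^T\prod_{j=0}^J\Big(1-\frac{|(B^\top\omega)_{V_j}|}{q^j}\Big)^T .
$$

All factors lie in $[0,1]$. If $\omega_o=1$, Lemma 2(b) shows that one of them is at most $(1-\alpha)^T\le e^{-\alpha T}$. □

### A.3 Graph embeddings

From now on, $b$ is uniform on $\mathbb F_2^E$ and independent of $z$.

**Lemma 5 (Averaging).** *Let $F$ map $\mathbb F_2^E$ to a Hilbert space, and let $R(b)=F(b)-F(b+\mathbf 1_o)$. Then*

$$
\mathbb E_b\big\|\mathbb E_zR(b+z)\big\|^2\le e^{-2\alpha T}\,\mathbb E_b\|R(b)\|^2 .
$$

**Proof of Lemma 5.** Since $R(b+\mathbf 1_o)=-R(b)$, the expansion $R(b)=\sum_\omega\widehat R(\omega)(-1)^{\langle\omega,b\rangle}$ contains only terms with $\omega_o=1$. Averaging over $z$ multiplies $\widehat R(\omega)$ by $\mathbb E(-1)^{\langle\omega,z\rangle}$. Parseval's identity and Proposition 2(b) give the claim. □

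**Proof of Theorem 1.** Apply (1) with $w_1=w_2=w_b$. Fixing a suitable value of $G_2$ gives a point $F(b)\in X$ such that $\|\Phi(G)-F(b)\|\le\eta$ with probability at least $2/3$ for $G\sim w_b$.

For independent graphs from $w_b$ and $w_{b'}$, the two such events hold together with probability at least $4/9$. As $4/9+2/3>1$, they hold together with (1) for some outcome. Hence

$$
\delta(w_b,w_{b'})-3\eta\le\|F(b)-F(b')\|\le D\,\delta(w_b,w_{b'})+3\eta .
$$

With $R(b)=F(b)-F(b+\mathbf 1_o)$, Proposition 2 gives

$$
\|R(b)\|\ge2\phi-3\eta,\qquad\|R(b)-\mathbb E_zR(b+z)\|\le2(D\epsilon_T+3\eta).
$$

The norm of $X$ is within a factor $a$ of a Hilbert norm. Here $a=1$ in the first case of the theorem, and $a=\sqrt{\dim X}$ in the second, by John's theorem. Take $T=\lceil\alpha^{-1}\log(2a)\rceil$ and let $\mathcal R=(\mathbb E_b\|R(b)\|^2)^{1/2}$. Lemma 5 and the triangle inequality give

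$$
\mathcal R\le2(D\epsilon_T+3\eta)+ae^{-\alpha T}\mathcal R\le2(D\epsilon_T+3\eta)+\mathcal R/2 .
$$

Thus $2\phi-15\eta\le4D\epsilon_T$. Since $\eta\le\phi/15$,

$$
D\ge\frac{\phi}{4\epsilon_T}=\frac{\kappa}{4C_0\sqrt T\log\kappa},
$$

which proves both statements. □

**Proof of Corollary 1.** Apply Theorem 1 with $L=1$ and $\lambda=(15\eta/c_0)^{1/3}$. Then $\eta=\phi/15$, and $\lambda\le1/4$ for small enough $\eta$. □

### A.4 Graph clustering

In this subsection and the next, take $T=\lfloor\Lambda/(4C_0^2)\rfloor$. Then

$$
\epsilon_T\le\frac{\phi}{2D},\qquad e^{-\alpha T}\le2e^{-c\Lambda}. \tag{6}
$$

**Proof of Theorem 2.** (i) By Proposition 1 and (2), with probability $1-o(1)$ we have $d\le\phi/2+o(1)$ within clusters and $d\ge\phi-o(1)$ between them. The kernel values are then above $0.6$ and below $0.4$, respectively. The noise causes an error on a given pair with probability at most $e^{-1/(200\tau^2)}$. A union bound gives the claim.

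(ii) Draw $b$, uniform labels $\ell_1,\dots,\ell_m$ and copies $z_1,\dots,z_m$ of $z$, all independently. Sample $G_i$ from the graphon with index $b+z_i+\ell_i\mathbf 1_o$. By Proposition 2 and (6), graphons with equal labels are within $\phi/D$ of each other. Those with different labels are at least $2\phi-\phi/D\ge\phi$ apart. So the instance is always $D$-separated.

Fix $i$. Reveal $b$, the other graphs and their labels, and all entries of $Y$ that do not involve $i$. This information is independent of $\ell_i$. Given it, deciding whether $\ell_i=\ell_j$ is the same as deciding $\ell_i$. The remaining observation is $K+\tau Z$, where $K=(k(G_i,G_{i'}))_{i'\ne i}$ and $Z$ is a standard Gaussian vector.

Let $\mathbb E_\ell$ denote expectation given the revealed information and $\ell_i=\ell$. Relative to $\mathcal N=N(0,\tau^2I)$, the observation has density

$$
p_\ell(y)=\mathbb E_\ell\exp\big(\langle K,y\rangle/\tau^2-\|K\|^2/(2\tau^2)\big).
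$$

Gaussian integration gives $\int p_\ell p_{\ell'}\,d\mathcal N=\mathbb E\exp(\langle K,K'\rangle/\tau^2)$, where $K,K'$ are drawn independently from the two conditional laws. Expanding the exponential over multi-indices $\mathbf a\in\mathbb Z_{\ge0}^{m-1}$,

$$
\int(p_0-p_1)^2\,d\mathcal N=\sum_{\mathbf a}\frac{(\mathbb E_0K^{\mathbf a}-\mathbb E_1K^{\mathbf a})^2}{\mathbf a!\;\tau^{2\|\mathbf a\|_1}} . \tag{7}
$$

Write $k(G,G')=\langle\Phi(G),\Phi(G')\rangle$ with unit vectors $\Phi(G)$. The monomial $K^{\mathbf a}$ is the inner product of $\Phi(G_i)^{\otimes\|\mathbf a\|_1}$ with a unit tensor determined by the other graphs. Put $F(b)=\mathbb E_{G\sim w_b}\Phi(G)^{\otimes\|\mathbf a\|_1}$ and define $R$ as in Lemma 5. Then $\|R\|\le2$ and

$$
|\mathbb E_0K^{\mathbf a}-\mathbb E_1K^{\mathbf a}|\le\|\mathbb E_zR(b+z)\| .
$$

By Lemma 5, each numerator in (7) has mean at most $4e^{-2\alpha T}$. So (7) has mean at most $4e^{m/\tau^2-2\alpha T}$.

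By Cauchy–Schwarz, the mean total variation distance between the two conditional laws is at most $e^{m/(2\tau^2)-\alpha T}$. Every rule therefore errs with probability at least $\frac12\big(1-e^{m/(2\tau^2)-\alpha T}\big)$, and (6) gives the result. □

### A.5 Graph two-sample testing

**Proof of Theorem 3.** (i) We use the hash of Datar et al. (2004), reduced modulo two. Let $Z$ be an $n_0\times n_0$ matrix of independent standard Gaussians, and let $U$ be uniform on $[0,1]$. Assign to a histogram $A$ the bit

$$
\big\lfloor\langle Z,A\rangle/(n_0\phi)+U\big\rfloor\bmod2 .
$$

Given $Z$, the bits of $A_1$ and $A_2$ differ with probability equal to the distance from $\langle Z,A_1-A_2\rangle/(n_0\phi)$ to $2\mathbb Z$. Put $t=d(G_1,G_2)/\phi$. Averaging the Fourier series of this triangular wave over $Z$ shows that the bits differ with probability

$$
p(t)=\frac12-\frac4{\pi^2}\sum_{l\ge1,\ l\text{ odd}}l^{-2}e^{-\pi^2l^2t^2/2},
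$$

which is strictly increasing in $t$.

By Proposition 1 and (2), with probability $1-o(1)$ we have $t\le0.6$ under $H_0$ and $t\ge0.9$ under $H_a$. Use $s$ independent hashes, and reject when the fraction of differing bits exceeds $(p(0.6)+p(0.9))/2$. Hoeffding's inequality bounds each error by $e^{-cs}+o(1)$.

(ii) Sample $G_2$ from $w_b$ and $G_1$ from $w_{b+z+\ell\mathbf 1_o}$. By Proposition 2 and (6), $\ell=0$ always gives $H_0$ and $\ell=1$ always gives $H_a$.

Fix the random numbers of the test. Let $F(b)\in\mathbb R^{2^s}$ be the distribution of the summary of a graph from $w_b$. Let $F'(b)\in[0,1]^{2^s}$ list, for each possible summary, the probability of rejection when $G_2\sim w_b$. Then $\|F(b)\|_2\le1$ and $\|F'(b)\|_2\le2^{s/2}$.

With $R$ as in Lemma 5, the rejection probabilities for $\ell=0$ and $\ell=1$ differ by

$$
\big|\mathbb E_b\langle\mathbb E_zR(b+z),F'(b)\rangle\big|\le2e^{-\alpha T}\,2^{s/2}\le2^{s/2+2}e^{-c\Lambda}.
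$$

The same bound holds after averaging over the random numbers of the test. The two average errors therefore sum to at least $1-2^{s/2+2}e^{-c\Lambda}$, and so do the two worst-case errors. □
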